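# HOW FAST MAY THE BUDGET GROW IN KRIGING-BASED SIMULATION-OPTIMIZATION? EXACT RATES AND THE EFFICIENCY THRESHOLD

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Two-stage kriging procedures such as eTSSO add one design point per iteration and multiply the number of replications by a factor $c_k$. Pedrielli and Ng (2015) state that the minimizer is located efficiently when $c_k<(1-1/k)^{-2/d}$, and give a weaker bound otherwise. For the Gaussian correlation function and a nondegenerate minimum, we determine the best attainable error, up to constants, as a joint function of the number of iterations and the total budget $W$. Efficiency is possible for growth factors as large as $k^{1/d}$, and this threshold is sharp. Beyond it we obtain the exact order of the loss. The efficient rate is $W^{-1/2}\log W/\log\log W$. Our lower bound covers every procedure, including eTSSO, and a new two-stage kriging procedure attains it.

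## 1 INTRODUCTION

A simulation-optimization procedure spends two resources: design points, which reveal the shape of the response, and replications, which remove noise. We study how they jointly limit the accuracy with which the minimizer $x^*$ of a function on $[0,1]^d$ can be located.

Efficient Global Optimization (Jones et al. 1998), analyzed by Bull (2011), uses kriging to minimize a deterministic response. Its stochastic extension eTSSO (Pedrielli et al. 2020) adds one point at iteration $k$ and then distributes about $m_k=c_km_{k-1}$ replications over the design. Let $W_k$ be the cumulative budget, $E_k$ the distance from the iterate to $x^*$, and $\ell=(1-1/k)^{1/d}$. Adapting the framework of Pasupathy et al. (2018), Pedrielli and Ng (2015, Theorem 2) state that

$$
E_k=O(W_k^{-1/2})\ \text{ if } 1<c_k<\ell^{-2},\qquad
E_k=O\big(c_k^{k/2}(\ell+\varepsilon)^kW_k^{-1/2}\big)\ \text{ if } c_k\ge \ell^{-2}. \tag{1}
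$$

The first case allows only polynomial growth of $m_k$. For a constant factor $c_k>1$, the second bound does not tend to zero.

Later work bounds the error in terms of $W$ alone. Write $L=\log W/\log\log W$. Wang et al. (2026) prove an optimality gap of order $W^{-1/2}$, up to logarithms, for expected improvement with stochastic kriging. Under quadratic growth this locates $x^*$ to about $W^{-1/4}$. The closest work is von Rohr et al. (2026), which improves on Wu et al. (2023). Under gradient dominance it obtains a local optimality gap of order $W^{-1}$, up to logarithms, and it places the smallest kriging variance of a gradient between the orders $1/W$ and $L^4/W$. Calandriello et al. (2022) show that polylogarithmically many distinct points preserve the usual regret bounds. None of these results determines how many points are necessary.

We prove that, for a nondegenerate interior minimum, the optimal error is of order

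$$
r(k,W)=W^{-1/2}\Big(L+\sqrt{\min(k,L)}\;W^{d/(2k+2d)}\Big). \tag{2}
$$

The lower bound holds for all schedules. The matching upper bound holds from geometric growth to well beyond factorial growth when the horizon is known, and for slower growth even when it is not. This changes (1) in three ways.

- The efficient range extends from $c_k<1+O(1/k)$ to $c_k=O(k^{1/d})$, and no further.
- The second bound is replaced by the exact order of the error.
- The first bound is corrected: the factor $L$ cannot be removed by any procedure.

The proofs also close the gap of von Rohr et al. (2026) on the cube, where the optimal gradient variance at an interior point is $\Theta(L^2/W)$. If the minimizer is only assumed unique, as in Pedrielli and Ng (2015), our procedure still has error $W_k^{-1/2+o(1)}$. The upper bounds concern this new procedure. We do not claim them for the expected improvement and allocation rules of eTSSO.

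The main new tool is Lemma 2, a lower bound on the weights of any $k$-point gradient formula. The upper bound builds on established ideas: high-order differences in stochastic search (Fabian 1967, Polyak and Tsybakov 1990), formulas with small weights (Davydov and Schaback 2018), allocation proportional to the weights (Elfving 1952), and designs for kriging a gradient (Mutný and Krause 2022, von Rohr et al. 2026).

Section 2 fixes the notation. Section 3 describes the model and the algorithm, and Section 4 contains the results and proofs. Section 5 treats specific schedules, and Section 6 concludes.

## 2 NOTATION AND TERMINOLOGY

We write $|\cdot|$ for Euclidean and operator norms, $e_l$ for the $l$-th unit vector, and $|p|_1$ for the sum of the absolute coefficients of a polynomial $p$. We set $L(W)=\log W/\log\log W$ for $W\ge16$ and $L(W)=1$ otherwise. The symbol $O_P$ denotes boundedness in probability. Positive constants $c,C$ may change between occurrences. They may depend on fixed problem parameters, but never on $k$, $W$ or the design.

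**Definition 1 (Procedure)** At iteration $k$, a procedure runs $m_k\ge1$ replications, using previously visited points and at most one new point. It then reports $X_k\in\mathbb X=[0,1]^d$. Its choices may depend on past observations and on independent randomness. We put $W_k=\sum_{j\le k}m_j$, $c_k=m_k/m_{k-1}$ and $E_k=|X_k-x^*|$, and call $\{m_k\}$ the schedule.

eTSSO is such a procedure when each initial design point is counted as an iteration. In the next definition, $\mathcal H$ is the reproducing kernel Hilbert space of Section 3.1, with norm $\|\cdot\|$.

**Definition 2 (Regular objective)** For $b\ge1$, the class $\mathcal F_b$ consists of those $f\in\mathcal H$ with $\|f\|\le b$ that have a minimizer $x^*$ at distance at least $1/b$ from $\partial\mathbb X$ and satisfy $f(x)-f(x^*)\ge|x-x^*|^2/b$ on $\mathbb X$. A function is *regular* if it belongs to some $\mathcal F_b$.

**Definition 3 (Efficient schedule)** A deterministic schedule is *efficient* if, under independent $\mathcal N(0,\sigma^2)$ noise, some procedure achieves $E_k=O_P(L(W_k)W_k^{-1/2})$ uniformly on each $\mathcal F_b$. The procedure may know the horizon $k$, just as eTSSO knows its total budget.

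## 3 PRELIMINARIES

### 3.1 Deterministic Problem

Let $K(x,y)=\exp(-\sum_l\theta_l(x_l-y_l)^2)$ with all $\theta_l>0$, and let $\mathcal H$ be its reproducing kernel Hilbert space on $\mathbb X$. With $\phi(x)=\exp(-\sum_l\theta_lx_l^2)$, the functions

$$
\varphi_\alpha(x)=\sqrt{(2\theta)^\alpha/\alpha!}\;x^\alpha\phi(x),\qquad \alpha\in\mathbb N_0^d,
$$

form an orthonormal basis of $\mathcal H$ (Steinwart et al. 2006). By Cauchy–Schwarz, each $g\in\mathcal H$ extends to an entire function with

$$
|g(\zeta)|\le\|g\|\exp\Big(2\sum_l\theta_l(\operatorname{Im}\zeta_l)^2\Big),\qquad \zeta\in\mathbb C^d. \tag{3}
$$

In particular, derivatives of any fixed order are bounded on $\mathbb X$ by $C\|g\|$. The regular functions are exactly those with a unique minimizer that is interior and has a positive definite Hessian. Each of them has an $\mathcal H$-neighborhood contained in some $\mathcal F_b$.

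### 3.2 Stochastic Problem

Choose points $x_1,\dots,x_N$ and counts $n_i\ge1$, and then observe sample means $\bar y_i=f(x_i)+\bar\xi_i$. Points may repeat in this list. We use the stochastic kriging predictor (Ankenman et al. 2010) with zero mean and unit nominal noise variance:

$$
\hat f=\arg\min_{g\in\mathcal H}J(g),\qquad J(g)=\|g\|^2+\sum_in_i(\bar y_i-g(x_i))^2 .
$$

Let $\psi=\hat f-f$. Expanding the quadratic $J$ about its minimizer gives

$$
\|\psi\|^2+\sum_in_i\psi(x_i)^2\le\chi^2:=J(f)=\|f\|^2+\sum_in_i\bar\xi_i^2 . \tag{4}
$$

The kriging equations also give $\partial_l\hat f(z)=\sum_iw_i^*\bar y_i$, where $w^*$ minimizes

$$
S(w)=\sup_{\|g\|\le1}\Big|\partial_lg(z)-\sum_iw_ig(x_i)\Big|^2+\sum_i\frac{w_i^2}{n_i}. \tag{5}
$$

For $z\in\mathbb X$ and $\rho\le1/2$, let $Q(z,\rho)$ be the cube of half-side $\rho$ inside $\mathbb X$ whose center is nearest to $z$. It increases with $\rho$ and contains every $x\in\mathbb X$ with $|x-z|_\infty\le\rho$. Its *$q$-grid* is the equally spaced tensor grid of $(q+1)^d$ points that includes the vertices.

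To cover degenerate minima, list as $\Phi_1,\Phi_2,\dots$ all $d$-tuples of polynomials with rational coefficients in $x$ and in the partial derivatives of a function $g$. Each defines a map $\Phi_i[g]:\mathbb R^d\to\mathbb R^d$. We take $\Phi_1[g]=\nabla g$, which is the only map needed for regular objectives.

Algorithm 1 has three inputs: a logarithmic budget $\lambda$, an integer $1\le n\le\lambda$, and an integer $B\in[e^{\lambda/4},e^\lambda]$. It is used only for large $\lambda$. Set

$$
\gamma=\frac1{d+2},\quad \delta=e^{-\lambda^{1-\gamma}},\quad q=\lceil4\lambda^\gamma\rceil,\quad M=\lceil\delta^{-\log\lambda}\rceil,\quad \kappa=e^{8\max_l\theta_l}.
$$

**Algorithm 1: Two-stage kriging with axial allocation**

1. *Search.* Start with $z$ at the center of $\mathbb X$ and $\rho=1/2$. While $\rho>\delta$, run $M$ replications at each point of the $q$-grid of $Q(z,\rho)$ and fit $\hat f$ to them. Then replace $z$ by a minimizer of $\hat f$ on this cube, and $\rho$ by $\rho^2$.
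2. *Design.* Give each point of the $q$-grid $\Gamma$ of $Q(z,\delta^{1/4})$ the share $1/(2|\Gamma|)$. For $j\le n$ and $l\le d$, give each axial point $z\pm(j-\frac12)\Delta e_l$ the share $1/(8dj^2)$, where
$$\Delta=\min\big\{\operatorname{dist}(z,\partial\mathbb X)/n,\ (\kappa n)^{-1/2}e^{-\lambda/(4n)}\big\}.$$
3. *Allocation.* Run $\lfloor\tau B\rfloor$ fresh replications at each point, where $\tau$ is its share. Fit $\hat f$ to them.
4. *Output.* Take the least $i\le\lambda$ with $|\Phi_i[\hat f](z)|\le\delta^{1/2}\le|\det\operatorname{Jac}\Phi_i[\hat f](z)|$, or $i=1$ if there is none. Return a minimizer $\hat x$ of $|\Phi_i[\hat f]|$ on $Q(z,\delta)$.

Minimizers are selected measurably. The shares sum to less than one. The search has $O(\log\lambda)$ rounds, so apart from the $2dn$ axial points the algorithm uses only $O(\lambda^{1-2\gamma}\log\lambda)$ points. The proofs of Theorems 2 and 3 arrange these steps into iterations.

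## 4 MAIN RESULTS

**Assumption 1** The design space is $\mathbb X=[0,1]^d$, and the parameters $\theta_l$ are known.

**Assumption 2** The objective belongs to $\mathcal H$ and has a unique minimizer $x^*$ on $\mathbb X$.

**Assumption 3** A replication at $x$ returns $f(x)+\xi$. Given the past, $\xi$ has mean zero and variance at most $\sigma^2$.

The noise is *sub-Gaussian* if also $\mathbb E[e^{t\xi}\mid\text{past}]\le e^{\sigma^2t^2/2}$ for all $t$. It is *normal* if the errors are independent $\mathcal N(0,\sigma^2)$ with $\sigma>0$.

We begin with the lower bound. A gradient formula with nodes $y_1,\dots,y_k\in[-1,1]^d$ and weights $w_1,\dots,w_k\in\mathbb R^d$ amplifies noise by $A=\sum_i|w_i|$. For $u\in[-1,1]^d$, we encode it in the matrix function

$$
R_u(\zeta)=\sum_{i=1}^k\frac{w_iy_i^T}{1-\zeta\,u^Ty_i}.
$$

The first lemma uses the classical proof of Kolmogorov's inequality for conjugate functions (Garnett 2007).

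**Lemma 1** If $U$ is uniform on $[-1,1]^d$ and $\zeta\notin\mathbb R$, then $\mathbb E|R_U(\zeta)|^{1/2}\le C(A/|\zeta|)^{1/2}$.

*Proof.* Condition on all coordinates of $U$ except $U_l$. Entry $(m,l)$ of $R_U(\zeta)$ equals

$$
\frac1\zeta\sum_{i:\,y_{il}\ne0}\frac{w_{im}}{b_i-U_l},\qquad b_i=\frac1{y_{il}}\Big(\frac1\zeta-\sum_{l'\ne l}U_{l'}y_{il'}\Big)\notin\mathbb R .
$$

Split the sum into four parts according to the signs of $w_{im}$ and $\operatorname{Im}b_i$. Up to sign and conjugation, each nonempty part is $g(U_l)$, where $g(s)=\sum_ia_i/(b_i-s)$ with $a_i>0$, $\sum_ia_i\le A$ and $\operatorname{Im}b_i<0$.

On the closed upper half-plane, $g$ is bounded and analytic with positive imaginary part. Hence $\operatorname{Re}\sqrt{-\mathrm ig}$ is a bounded harmonic function that is at least $\sqrt{|g|/2}$. Poisson's formula gives

$$
\int_{\mathbb R}|g(s)|^{1/2}\frac{ds}{\pi(1+s^2)}\le\sqrt{2|g(\mathrm i)|}\le\sqrt{2A}.
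$$

The density of $U_l$ is at most $\pi$ times this Cauchy density. Since the square root is subadditive, summing over parts and entries proves the claim. □

**Lemma 2** Let $v>0$ and $C_0\ge1$. Suppose that, for all $j\ge1$ and all real polynomials $p$ of degree at most $j$ with $p(0)=0$,

$$
\Big|\nabla p(0)-\sum_{i=1}^kw_ip(y_i)\Big|\le v\,(C_0j)^{j/2}|p|_1. \tag{6}
$$

There are constants $c,C_1$, depending only on $d$ and $C_0$, such that:

(i) if $1/v\ge C_1$, then $A\ge cL(1/v)$;

(ii) if $v^{-d/k}\ge C_1$, then $A\ge c\sqrt k\,v^{-d/k}$.

*Proof.* For (i), let $p$ be the Chebyshev polynomial of odd degree $j$ in the first coordinate. Then $p(0)=0$, $|\nabla p(0)|=j$, $|p(y_i)|\le1$ and $|p|_1\le3^j$. Thus $A\ge j-v(9C_0j)^{j/2}$. Take the largest odd $j$ with $(9C_0j)^{j/2}\le1/v$.

For (ii), put $t_i=u^Ty_i\in[-d,d]$ and

$$
D(\zeta)=\prod_i(1-\zeta t_i),\qquad F(\zeta)=\det(I-R_u(\zeta)).
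$$

Taking the determinant raises the error $v$ to the power $d$ without raising the degree above $k$. Indeed, Sylvester's identity gives

$$
D(\zeta)F(\zeta)=\det\big[(1-\zeta t_i)\mathbf 1_{i=j}-y_i^Tw_j\big]_{i,j\le k},
$$

which is a polynomial of degree at most $k$.

*Step 1: $F$ is small on a segment, for every $u$.* Write $I-R_u(\zeta)=\sum_{j\ge0}a_j\zeta^j$ near zero. Column $l$ of $a_j$ is the error in (6) for $p(y)=y_l(u^Ty)^j$, and $|p|_1\le d^j$. With $T=d\sqrt{C_0(k+1)}$, we obtain $|a_j|\le vT^{j+1}$ for $j\le k$.

The matrix polynomial $G=D\,(I-R_u)$ has degree at most $k$, so its coefficients involve only $a_0,\dots,a_k$. On the circle $|\zeta|=1/(2T)$ we have $|\zeta t_i|\le1/2$. Therefore $|G|\le2vT(3/2)^k$ and $|D|\ge2^{-k}$ there, and

$$
|DF|=|D|^{1-d}|\det G|\le v^dC_2^k
$$

for a constant $C_2$. Applying the maximum principle to $\zeta^{-k}DF$ outside the circle yields

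$$
|D(\zeta)F(\zeta)|\le v^d(2C_2T|\zeta|)^k,\qquad |\zeta|\ge1/(2T).
$$

Set $h=v^{-d/k}/(4C_2e^{4d}T)$. For $C_1$ large enough, $h\ge1/(2T)$. If $\zeta=x+\mathrm ih$ with $|x|\le h$, then $|\zeta|\le\sqrt2h$ and $|1-\zeta t_i|\ge h/|\zeta|\ge1/\sqrt2$. Hence

$$
|F(x+\mathrm ih)|\le v^d(4C_2Th)^k=e^{-4dk},\qquad |x|\le h. \tag{7}
$$

*Step 2: choice of $u$.* Let $Y=\max(h,C_3A)$, $\zeta_0=\mathrm i(h+Y)$ and $\mu(dx)=Y\,dx/(\pi(x^2+Y^2))$. Since $\int|x|^{-1/2}\mu(dx)=\sqrt{2/Y}$, Lemma 1 gives

$$
\mathbb E\Big[|R_U(\zeta_0)|^{1/2}+\int|R_U(x+\mathrm ih)|^{1/2}\mu(dx)\Big]\le C\sqrt{A/Y}\le\frac12
$$

for a large constant $C_3$. Fix $u$ for which the bracket is at most $1/2$. Then $|R_u(\zeta_0)|\le1/4$, so $|F(\zeta_0)|\ge(3/4)^d$.

*Step 3: comparison.* The function $F$ is bounded and analytic on $\operatorname{Im}\zeta\ge h$. Also $\log|F|\le d\log(1+|R_u|)\le d|R_u|^{1/2}$. Subharmonicity of $\log|F|$ and (7) give

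$$
d\log\frac34\le\int\log|F(x+\mathrm ih)|\,\mu(dx)\le-4dk\,\mu([-h,h])+\frac d2 .
$$

As $h\le Y$, we have $\mu([-h,h])\ge h/(2Y)$. It follows that $Y\ge2kh$. In particular $Y>h$, so $C_3A=Y\ge2kh\ge c\sqrt k\,v^{-d/k}$. □

To treat adaptive designs, let $\Pi$ be the law of $\sum_\alpha2^{-|\alpha|}Z_\alpha\varphi_\alpha$, where the $Z_\alpha$ are independent standard normal variables and $|\alpha|=\sum_l\alpha_l$. This is a nondegenerate Gaussian measure on $\mathcal H$, so every nonempty open set has positive mass.

**Theorem 1 (Lower bound)** Let $f\sim\Pi$ and let the noise be normal. For every procedure, including those with data-dependent schedules, every $k$ and every $\eta>0$,

$$
\Pr\{|\nabla f(X_k)|\le\eta\,r(k,W_k)\}\le C\eta, \tag{8}
$$

where $C$ depends only on $d,\theta,\sigma$. Consequently, for $\Pi$-almost every regular $f$, the event $E_k=O(W_k^{-1/2})$ has probability zero.

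*Proof.* Condition on the history, including the procedure's own randomness, and write $z=X_k$ and $W=W_k$. The sampling decisions contribute no factor depending on $f$ to the likelihood. The posterior is therefore the usual Gaussian one for the realized points $x_i$ and counts $n_i$.

Let $v^2>0$ be the trace of the posterior covariance of $\nabla f(z)$. With $\omega_i\in\mathbb R^d$ the weights of the posterior mean,

$$
v^2=\sum_\alpha4^{-|\alpha|}\Big|\nabla\varphi_\alpha(z)-\sum_i\omega_i\varphi_\alpha(x_i)\Big|^2+\sigma^2\sum_i\frac{|\omega_i|^2}{n_i}. \tag{9}
$$

Put $y_i=x_i-z$ and $w_i=\omega_i\phi(x_i)/\phi(z)$, adding zero weights if there are fewer than $k$ points. By (9) and Cauchy–Schwarz, $A\le Cv\sqrt W$.

For $p$ as in Lemma 2, the function $p(x-z)\phi(x)/\phi(z)$ has gradient $\nabla p(0)$ at $z$. It is a combination of the $\varphi_\alpha$ with $|\alpha|\le j$, and its absolute coefficients sum to at most $(Cj)^{j/2}|p|_1$. By (9), the formula errs by at most $2^{|\alpha|}v$ on $\varphi_\alpha$. Thus (6) holds.

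We claim that $v\ge c\,r(k,W)$. First let $W\ge W^\circ$, a large constant. We may assume $v\le r(k,W)$, and then $v\le2LW^{-1/(2d+2)}\le W^{-1/(3d+3)}$. Lemma 2(i) gives $v\ge cLW^{-1/2}$. This suffices when $k>2dL$, because then

$$
W^{d/(2k+2d)}\le(\log W)^{1/4}\le C\sqrt L. \tag{10}
$$

If $k\le2dL$, then $v^{-d/k}\ge(\log W)^{1/(6d+6)}\ge C_1$. Lemma 2(ii) gives $v\sqrt W\ge c\sqrt k\,v^{-d/k}$, and hence

$$
v\ge\big(c\sqrt{k/W}\big)^{k/(k+d)}\ge c'\sqrt k\;W^{-1/2+d/(2k+2d)}.
$$

The two bounds on $v$ prove the claim for $W\ge W^\circ$. For smaller $W$ it follows because extra replications can only reduce $v$, while $r(k,W)$ lies between positive constants for $W\le W^\circ$.

Some coordinate of $\nabla f(z)$ has posterior variance at least $v^2/d$. Bounding its normal density gives (8).

For regular $f$ we have $|\nabla f(X_k)|\le C\|f\|E_k$. Also $r(k,W_k)\ge L(k)W_k^{-1/2}$, since $W_k\ge k$. So if $E_k=O(W_k^{-1/2})$, the event in (8) with $\eta=L(k)^{-1/2}$ occurs for all large $k$. By Fatou's lemma this has probability zero, and Fubini's theorem completes the proof. □

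We now turn to Algorithm 1. The next two lemmas describe its grids and its axial points.

**Lemma 3** Let $Q\subset\mathbb X$ be a cube of half-side $\rho$ with $q$-grid $\Gamma$. If $q$ exceeds a constant, then for all $g\in\mathcal H$ and all $\alpha$,

$$
\sup_Q|\partial^\alpha g|\le\alpha!\,\rho^{-|\alpha|}\big(C^q\max_\Gamma|g|+\rho^q\|g\|\big).
$$

*Proof.* Let $P$ be the Taylor polynomial of total degree $q$ at the center of $Q$, and let $\mathbb D$ be the concentric polydisc of radius $2\rho$. By (3), $|g|\le e^{Cq}\|g\|$ on the polydisc of radius $\sqrt q$. Cauchy's estimate along complex lines gives $|g-P|\le2e^{Cq}(2\rho/\sqrt q)^q\|g\|$ on $\mathbb D$.

For $q+1$ equally spaced nodes in $[-1,1]$ and complex $|t|\le2$, the absolute Lagrange basis polynomials sum to at most $\sum_j(3q/2)^q/(j!(q-j)!)\le(3e)^q$. Since $P$ equals its tensor interpolant, $\sup_{\mathbb D}|P|\le(3e)^{dq}\max_\Gamma|P|$. For large $q$ these bounds give $\sup_{\mathbb D}|g|\le(3e)^{dq}\max_\Gamma|g|+\rho^q\|g\|$. Apply Cauchy's estimate with radius $\rho$. □

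The following is a finite version of the classical half-integer differentiation formula of M. Riesz and Boas.

**Lemma 4** Let $0<\Delta\le1/n$ and $t_j=(j-\frac12)\Delta$. There are weights on $\pm t_1,\dots,\pm t_n$ with $|w_{\pm t_j}|\le2/(\Delta j^2)$ such that, for all $g\in\mathcal H$, $z\in\mathbb X$ and $l\le d$,

$$
\Big|\partial_lg(z)-\sum_tw_t\,g(z+te_l)\Big|\le(\kappa n\Delta^2)^n\|g\|.
$$

*Proof.* Put $\omega(t)=\prod_{j\le n}(1-t^2/t_j^2)$ and $w_t=-1/(t^2\omega'(t))$. By the residue theorem, the error equals

$$
\frac1{2\pi\mathrm i}\oint_{|t|=2\sqrt n}\frac{g(z+te_l)}{t^2\omega(t)}\,dt .
$$

On this circle $|\omega|\ge(3/(n\Delta^2))^n$, and $|g|\le\kappa^n\|g\|$ by (3). This proves the error bound.

Next, $\cos(\pi t/\Delta)=\omega(t)\prod_{j>n}(1-t^2/t_j^2)$, and the last product lies in $(0,1)$ at each node. Hence $|\omega'(\pm t_j)|\ge\pi/\Delta$, which bounds the weights. □

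The next lemma is needed only for objectives that are not regular. Its proof adapts determinantal deflation (Hauenstein and Wampler 2013) and a desingularization argument of Wilkie (1996).

**Lemma 5** Under Assumption 2, some $\Phi_i[f]$ vanishes at $x^*$ with a nonsingular Jacobian.

*Proof.* Let $\mathcal A$ be the ring generated over $\mathbb Q$ by the coordinates and the derivatives of $f$, and let $\mathcal I=\{g\in\mathcal A:g(x^*)=0\}$. Choose $g_1,\dots,g_p\in\mathcal I$ with independent gradients at $x^*$ and with $p$ maximal. We must show that $p=d$.

Suppose $p<d$. Reorder the coordinates so that $\det[\partial_jg_i(x^*)]_{i,j\le p}\ne0$, and define the analytic vector field

$$
Vg=\det\frac{\partial(g_1,\dots,g_p,g)}{\partial(x_1,\dots,x_{p+1})}.
$$

It is nonzero at $x^*$, and maximality of $p$ gives $V\mathcal I\subset\mathcal I$. Thus $V^jg(x^*)=0$ for all $j\ge0$ and $g\in\mathcal I$. By analyticity, every $g\in\mathcal I$ vanishes along the local integral curve of $V$ through $x^*$.

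For each $l$, first-order optimality puts one of $x_l$, $x_l-1$ and $\partial_lf$ in $\mathcal I$. Along the curve, boundary coordinates therefore stay fixed, and $\partial_lf=0$ for the other coordinates. So the curve stays in $\mathbb X$ for a short time and $f$ is constant on it. This contradicts uniqueness. □

**Property 1 (Accuracy of Algorithm 1)** Let Assumptions 1–3 hold.

(i) There is $p=p(f)$ such that $\Pr\{|\hat x-x^*|>\delta^{-p}B^{-1/2}\}\le\lambda^{-2}$ for all large $\lambda$.

(ii) If $f\in\mathcal F_b$, then for all large $\lambda$ and all $t\ge1$,

$$
\Pr\big\{|\hat x-x^*|>Ct\,(n+\sqrt n\,e^{\lambda/(4n)})B^{-1/2}\big\}\le t^{-2}+\lambda^{-2}.
$$

For sub-Gaussian noise, $t^{-2}$ may be replaced by $e^{-t^2}$. Both parts are uniform in $n$ and $B$, and (ii) is uniform over $\mathcal F_b$.

*Proof.* Each fit uses $O(\lambda)$ points, so $\mathbb E\chi^2\le C\lambda$ in (4). There are $O(\log\lambda)$ fits. By Markov's inequality, all of them satisfy $\chi\le\lambda^2$ on an event $\Omega$ of probability at least $1-\lambda^{-2}$.

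We use the Łojasiewicz inequality (Bierstone and Milman 1988, Theorem 6.4): if $g_1,g_2$ are continuous subanalytic functions on a compact subanalytic set and $g_2$ vanishes wherever $g_1$ does, then $|g_1|\ge c|g_2|^\nu$ for some $c,\nu>0$. It gives $f(x)-f(x^*)\ge c|x-x^*|^\nu$ on $\mathbb X$. On $\mathcal F_b$ we may take $\nu=2$ and $c=1/b$.

Suppose a search round starts with $|z-x^*|_\infty\le\rho$, as the first one does. Note that $\delta<\rho\le1/2$ and $q=o(\log(1/\delta))$. On $\Omega$, Lemma 3 and (4) give

$$
\sup_{Q(z,\rho)}|\psi|\le\lambda^2(C^qM^{-1/2}+\rho^q)\le\rho^{(\log\lambda)/4}
$$

for large $\lambda$. The new point $z'$ then satisfies $c|z'-x^*|^\nu\le2\rho^{(\log\lambda)/4}\le c\rho^{2\nu}$. By induction, the search ends with $|z-x^*|_\infty\le\delta$.

In the last fit, a point with share $\tau$ has at least $\tau B/2$ replications. Moreover $\delta^{q/4}\le e^{-\lambda}\le B^{-1/2}$. Lemma 3 and (4) give, on $\Omega$,

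$$
\sup_{Q(z,\delta^{1/4})}|\partial^\alpha\psi|\le\alpha!\,\delta^{-(|\alpha|+1)/4}B^{-1/2}. \tag{11}
$$

For each fixed $\alpha$ this is $o(\delta)$, since $B\ge e^{\lambda/4}$.

Let $i^*$ be the least index allowed by Lemma 5. For $i\le i^*$, the value and Jacobian of $\Phi_i[\hat f]$ at $z$ are within $O(\delta)$ of those of $\Phi_i[f]$ at $x^*$. For large $\lambda$, every $i<i^*$ therefore fails one of the tests in Step 4, and $i^*$ passes both.

Write $\Phi=\Phi_{i^*}$ and $\epsilon=\sup_{Q(z,\delta)}|\Phi[\hat f]-\Phi[f]|$. The zero $x^*\in Q(z,\delta)$ of $\Phi[f]$ is nonsingular, so

$$
c|\hat x-x^*|\le|\Phi[f](\hat x)|\le|\Phi[\hat f](x^*)|+\epsilon\le2\epsilon. \tag{12}
$$

Since $\Phi$ is a polynomial in finitely many derivatives, (11) and (12) prove (i).

On $\mathcal F_b$ we have $i^*=1$. The estimates above are then uniform, because the Hessian at $x^*$ is at least $(2/b)I$ and third derivatives are at most $Cb$. Using (11) with $|\alpha|=2$,

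$$
\epsilon\le|\nabla\psi(z)|+C\delta^{1/4}B^{-1/2}\quad\text{on }\Omega. \tag{13}
$$

Now condition only on a search outcome with $|z-x^*|_\infty\le\delta$. Then $1/\Delta\le C(n+\sqrt n\,e^{\lambda/(4n)})$. Inserting the weights of Lemma 4 into (5) gives

$$
S(w^*)\le e^{-\lambda}+2\sum_{j\le n}\frac4{\Delta^2j^4}\cdot\frac{16dj^2}B\le\frac C{\Delta^2B}.
$$

The error $\partial_l\psi(z)$ consists of a bias of size at most $b\,S(w^*)^{1/2}$ and the term $\sum_iw_i^*\bar\xi_i$. The latter has variance at most $\sigma^2S(w^*)$, and is sub-Gaussian with this variance parameter when the noise is. Chebyshev's or Chernoff's inequality, combined with (12) and (13), proves (ii). □

We can now state the main theorem. Its growth condition holds whenever $c_k$ is bounded by a power of $k$.

**Theorem 2 (Optimal rate and efficiency threshold)** Let Assumptions 1–3 hold. Let the schedule be deterministic, with $\liminf c_k>1$ and $\log W_k=O(k^{1+1/(4d+8)})$. There is a procedure, given the schedule and the horizon $k$ but not $b$ or $\sigma$, such that:

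(i) $E_k=O_P(r(k,W_k))$ uniformly on each $\mathcal F_b$;

(ii) $E_k=O_P(W_k^{-1/2+\varepsilon})$ for every $\varepsilon>0$ and every fixed $f$, regular or not.

Moreover, under normal noise:

(iii) for each nonempty $\mathcal H$-open set $\mathcal U\subset\mathcal F_b$ there is $c>0$ such that every procedure satisfies $\sup_{f\in\mathcal U}\Pr\{E_k>c\,r(k,W_k)\}\ge1/2$ for all $k$;

(iv) the schedule is efficient if and only if $W_k^{1/k}=O(k^{1/d})$.

*Proof.* Write $W=W_k$ and $L=L(W)$. Run Algorithm 1 with

$$
\lambda=\log W,\qquad B=m_k,\qquad n=\min\Big\{\lceil L\rceil,\ \Big\lfloor\frac{k-\lambda^{1-\gamma/2}}{2d}\Big\rfloor\Big\}.
$$

Since $\liminf c_j>1$, we have $m_j\ge e^{cj}$ for large $j$, and $B\ge cW$. The growth condition reads $\lambda=O(k^{1+\gamma/4})$. It gives $\lambda^{1-\gamma/2}=o(k)$ and $\lambda^{2-\gamma/2}=o(k^2)$. The inputs are therefore admissible for large $k$.

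The procedure first waits $O(\log M)=O(\lambda^{1-\gamma}\log\lambda)$ iterations, after which $m_j\ge M$. It then devotes one iteration to each search point, and one to a first visit of each point of Step 2. Step 3 takes place at iteration $k$. Unneeded replications are run at a visited point and ignored. At most $2dn+\lambda^{1-\gamma/2}\le k$ iterations are required, so Definition 1 is respected.

If $n=\lceil L\rceil$, then $e^{\lambda/(4n)}\le\lambda^{1/4}\le C\sqrt L$. Otherwise $n\le\min(k,L)$ and

$$
\frac\lambda{4n}=\frac{d\lambda}{2k+2d}+O\Big(\frac{\lambda^{2-\gamma/2}}{k^2}\Big)=\frac{d\lambda}{2k+2d}+o(1).
$$

In both cases $(n+\sqrt n\,e^{\lambda/(4n)})B^{-1/2}\le Cr(k,W)$. Property 1 gives (i). It also gives (ii), since $\delta^{-p}=W^{o(1)}$.

For (iii), use $|\nabla f(X_k)|\le CbE_k$ on $\mathcal U$. By (8),

$$
\int_{\mathcal U}\Pr\{E_k\le c\,r(k,W)\mid f\}\,\Pi(df)\le Cbc .
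$$

Choose $c$ so that the right side is at most $\Pi(\mathcal U)/2$.

For (iv), put $s=W^{d/(2k+2d)}$. By (i) and (iii), efficiency is equivalent to $\sqrt{\min(k,L)}\,s=O(L)$. The condition in (iv) is equivalent to $s=O(\sqrt k)$. This condition implies efficiency directly when $k\le2dL$, and (10) covers $k>2dL$.

Conversely, assume efficiency. If $L\le k$, then $s\le C\sqrt L\le C\sqrt k$. If $L>k$, then $\log W>k$, so $L\le Ck\log s/\log k$. Hence $s/\log s\le C\sqrt k/\log k$, which again gives $s=O(\sqrt k)$. □

The budget rule of eTSSO is random and has $1\le c_k\le2$. The last theorem covers such rules, as well as slowly growing schedules, without a known horizon.

**Theorem 3 (Unknown horizon)** Let Assumptions 1–3 hold, and fix $\bar c\ge1$ and $0\le a<1/(4d)$. A single procedure has the following properties for all schedules with $W_1\le\bar c$ and $W_{k+1}\le\bar c\,W_k(1+\log W_k)^a$.

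(i) If the schedule is deterministic, then $E_k=O_P(L(W_k)W_k^{-1/2})$ uniformly on each $\mathcal F_b$.

(ii) If the schedule depends on past observations, then $E_k\le W_k^{-1/2+o(1)}$ with probability one. For regular $f$ and sub-Gaussian noise, $E_k=O\big(L(W_k)\sqrt{\log\log W_k}\,W_k^{-1/2}\big)$ with probability one.

*Proof.* Choose $\beta>1/2$ with $8da\beta<1$. For each large integer $s$, run a copy of Algorithm 1 with $\lambda=2^s$ and $n=\lceil\beta\lambda/\log\lambda\rceil$. Number all replications consecutively. Copy $s$ owns those in $(e^{\lambda/4},e^\lambda]$ that have the parity of $s$. These sets are disjoint, and unused replications are run at a visited point.

A copy first performs the search and visits each point of Step 2 once. Before each new point it waits for a new iteration. While the replication counter is below $e^\lambda$, waiting multiplies it by at most $\bar c(1+\lambda)^a$. Working at the point at most doubles it, since $M=e^{o(\lambda)}$. The last iteration of this preparation therefore ends by replication

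$$
e^{\lambda/4}\big(2\bar c(1+\lambda)^a\big)^{2dn+\lambda^{1-\gamma}}=e^{(1/4+2da\beta+o(1))\lambda}\le\tfrac12e^{\lambda/2}.
$$

The next copy starts after $e^{\lambda/2}$, so no iteration introduces two new points.

The copy spends its remaining replications in a fixed order such that, after any number $B$ of them, a point with share $\tau$ has received at least $\lfloor\tau B\rfloor$. Such an order exists because these quotas are nondecreasing in $B$ and sum to at most $B$. This phase begins at a stopping time, so the conditional assumptions on the noise remain valid.

When $e^{\lambda/2}<W_k\le e^\lambda$, report the output of copy $s$ with $B$ the largest power of two not exceeding $W_k/5$. The copy has had at least $W_k/4-1\ge B$ replications since its preparation. Also

$$
n+\sqrt n\,e^{\lambda/(4n)}\le n+\sqrt n\,\lambda^{1/(4\beta)}=O(L(W_k)).
$$

Property 1(ii) now proves (i).

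Each copy uses at most $2\lambda$ values of $B$. Apply both parts of Property 1 to each value, with $t^2=2\log\lambda$ in the sub-Gaussian case. The total failure probability for copy $s$ is $O(2^{-s})$, and the Borel–Cantelli lemma proves (ii). □

## 5 EXAMPLES

Table 1 evaluates (2) for common deterministic schedules. The entries follow from Theorems 1–3, and no simulation experiments are involved. For $c_k=\Theta(k^a)$ with $a>0$, we have $\log W_k=ak\log k+O(k)$. Hence $L(W_k)=\Theta(k)$ and $W_k^{d/(2k+2d)}=\Theta(k^{ad/2})$.

Table 1: Optimal error for regular objectives.

| Schedule | Optimal order of $\sqrt{W_k}\,E_k$ | Efficient |
|---|---|---|
| $m_k=\Theta(k^p)$, $p\ge0$ | $\log k/\log\log k$ | yes |
| $c_k\to c>1$ | $k/\log k$ | yes |
| $c_k=\Theta(k^a)$, $0<a\le1/d$ | $k$ | yes |
| $c_k=\Theta(k^a)$, $a>1/d$ | $k^{(1+ad)/2}$ | no |

The last three rows all fall under the second case of (1). At the threshold $a=1/d$ we have $k\sim dL(W_k)$. Thus $(d+o(1))\log W/\log\log W$ design points are necessary and sufficient to obtain the best order of accuracy from $W$ replications.

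## 6 CONCLUSIONS

For the Gaussian correlation function and regular objectives, the two cases of Pedrielli and Ng (2015) are replaced by the single optimal rate (2). Within the range of Theorem 2, a schedule is efficient exactly when its average growth factor $W_k^{1/k}$ is $O(k^{1/d})$. Geometric growth therefore costs nothing in order, whereas the factor $\log W/\log\log W$ is unavoidable under any schedule.

The results are asymptotic in fixed dimension, and the constants of Algorithm 1 have not been tuned for practice. Without a known horizon, we prove the efficient rate for $c_k=\Theta(k^a)$ when $a<1/(4d)$ and exclude it when $a>1/d$. The intermediate range remains open, as does the question of whether the sampling rules of eTSSO itself attain (2).

## REFERENCES

Ankenman, B., B. L. Nelson, and J. Staum. 2010. "Stochastic kriging for simulation metamodeling". *Operations Research* 58:371–382.

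Bierstone, E., and P. D. Milman. 1988. "Semianalytic and subanalytic sets". *Publications Mathématiques de l'IHÉS* 67:5–42.

Bull, A. D. 2011. "Convergence rates of efficient global optimization algorithms". *Journal of Machine Learning Research* 12:2879–2904.

Calandriello, D., L. Carratino, A. Lazaric, M. Valko, and L. Rosasco. 2022. "Scaling Gaussian process optimization by evaluating a few unique candidates multiple times". arXiv:2201.12909.

Davydov, O., and R. Schaback. 2018. "Minimal numerical differentiation formulas". *Numerische Mathematik* 140:555–592.

Elfving, G. 1952. "Optimum allocation in linear regression theory". *Annals of Mathematical Statistics* 23:255–262.

Fabian, V. 1967. "Stochastic approximation of minima with improved asymptotic speed". *Annals of Mathematical Statistics* 38:191–200.

Garnett, J. B. 2007. *Bounded Analytic Functions*. Revised first edition. Springer.

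Hauenstein, J. D., and C. W. Wampler. 2013. "Isosingular sets and deflation". *Foundations of Computational Mathematics* 13:371–403.

Jones, D. R., M. Schonlau, and W. J. Welch. 1998. "Efficient global optimization of expensive black-box functions". *Journal of Global Optimization* 13:455–492.

Mutný, M., and A. Krause. 2022. "Experimental design for linear functionals in reproducing kernel Hilbert spaces". In *Advances in Neural Information Processing Systems 35*.

Pasupathy, R., P. Glynn, S. Ghosh, and F. S. Hashemi. 2018. "On sampling rates in simulation-based recursions". *SIAM Journal on Optimization* 28:45–73.

Pedrielli, G., and S. H. Ng. 2015. "Kriging-based simulation-optimization: a stochastic recursion perspective". In *Proceedings of the 2015 Winter Simulation Conference*.

Pedrielli, G., S. Wang, and S. H. Ng. 2020. "An extended two-stage sequential optimization approach: properties and performance". *European Journal of Operational Research* 287:929–945.

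Polyak, B. T., and A. B. Tsybakov. 1990. "Optimal order of accuracy of search algorithms in stochastic optimization". *Problems of Information Transmission* 26:126–133.

Steinwart, I., D. Hush, and C. Scovel. 2006. "An explicit description of the reproducing kernel Hilbert spaces of Gaussian RBF kernels". *IEEE Transactions on Information Theory* 52:4635–4643.

von Rohr, A., C. Vernade, and C. Fiedler. 2026. "A frequentist analysis of convergence and regret in local Bayesian optimization". arXiv:2612.31563.

Wang, S., J. Xia, H. Wang, and S. H. Ng. 2026. "Principled design of expected improvement for continuous simulation optimization". arXiv:2610.18434.

Wilkie, A. J. 1996. "Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function". *Journal of the American Mathematical Society* 9:1051–1094.

Wu, K., K. Kim, R. Garnett, and J. R. Gardner. 2023. "The behavior and convergence of local Bayesian optimization". In *Advances in Neural Information Processing Systems 36*.
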